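# Exact Sample Sizes For Sensitivity-Based Fusion To Improve An Affine Plant Model Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** - *We consider the fusion method of Barhen and Rao, which adjusts the $p$ parameters of a plant model with $q$ outputs by using the means and covariances of $n$ measurements. We ask when the adjusted parameters are better than the unadjusted sample mean. We give exact answers for a non-constant affine model, independent Gaussian noise in the parameters and outputs, and expected covariance-weighted squared errors. If the model is correct, fusion lowers both the parameter error and the output error for all noise covariances if and only if $n\ge q+5$ and $(n+p)(n-2)\le 2(n-q-1)(n-q-4)$. For one output this reads $n\ge p+10$. We also obtain the exact conditions when the update is damped and the model misses the mean output by at most $\Delta$ standard deviations. For the undamped update and the sum of the two errors, the condition does not depend on $\Delta$ if there is one output. With two or more outputs, a sufficient sample size exists exactly when $\Delta<1$. The threshold $p+10$ carries over to single-output sigmoid networks in the limit of small noise.*

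**Keywords:** Information fusion, sensitivity analysis, system identification, Graybill-Deal estimator, Wishart identity.

## 1 Introduction

The parameters of an engineering plant can often be measured in two ways: directly, and through their effect on the plant output. Sensitivity-based adjustment, which comes from reactor physics [15], combines the two by weighting each with its inverse covariance. Barhen and Rao [2] replaced the unknown covariances by sample covariances. They argued that the resulting identifier is more accurate in both the parameter and output spaces. Their sample size estimates, however, compare the fused parameters with an ideal solution, and not with the unfused parameters. The weights are computed from the same limited sample, and the model captures the plant only in part, so fusion may make the identifier worse. We determine the sample sizes at which this cannot happen in expectation, for affine models and independent Gaussian noise.

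For one parameter, one output and a correct model, the method reduces to the estimator of Graybill and Deal [6]. It improves on the sample mean for all variances exactly when $n\ge 11$. Unequal sample sizes and damped versions of this scalar estimator are treated in [8, 4, 3].

Work in higher dimensions has concentrated on a common mean vector. Chiou and Cohen [5] showed that the Graybill-Deal estimator then fails to improve uniformly in the ordering of covariance matrices. Sufficient conditions for certain combined estimators to improve under quadratic loss are given in [9, 10]. Loh [12], whose loss is the cost of [2] for the identity model, derived an alternative estimator and evaluated it by simulation. Related ensemble Kalman updates have finite sample bounds up to constants [1]. To our knowledge, a necessary and sufficient condition for the plug-in estimator has not been available outside the scalar case.

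We obtain such a condition for all dimensions, all non-zero sensitivity matrices, all damping factors, and every bound on the model error. The least favorable plants are those whose outputs carry very little information about the parameters. Necessity follows from a moment calculation in that limit. The main task is to show that no other plant is worse, although the matrices involved do not commute.

Section 2 formulates the question. The exact conditions are given in Section 3.1, and the moment bounds behind them are proved in Section 3.2. Section 3.3 bounds the damage to an individual parameter, and Section 3.4 discusses the update that also estimates cross-correlations. Sigmoid networks are treated in Section 4.

## 2 Problem Formulation

A plant operating at a fixed input has an unknown parameter $\alpha\in\Re^p$ and an unknown mean output $\mu\in\Re^q$. We are given mutually independent measurements
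$$\hat\alpha_i\sim N(\alpha,C_\alpha),\qquad \hat y_i\sim N(\mu,C_y),\qquad i=1,\dots,n,$$
where $n\ge q+1$, and $C_\alpha$, $C_y$ are unknown positive definite matrices. Until Section 4 the model is affine, $M(a)=M(0)+Sa$, with a known sensitivity matrix $S$ of rank $r\ge1$. For $0\le\Delta<\infty$, the plant has *discrepancy at most $\Delta$* if
$$(\mu-M(\alpha))^TC_y^{-1}(\mu-M(\alpha))\le\Delta^2 .$$

Let $\bar\alpha,\bar y$ be the sample means, and let $\hat C_\alpha,\hat C_y$ be the sample covariances with divisor $m=n-1$. For a step $\theta>0$ the fused parameter is
$$\tilde\alpha_\theta=\bar\alpha+\theta\,\hat C_\alpha S^T(\hat C_y+S\hat C_\alpha S^T)^{-1}(\bar y-M(\bar\alpha)).\tag{2.1}$$
The estimator of [2, Section 3.1] is $\tilde\alpha_1$. As in [2], the parameter cost, output cost and total cost are
$$R_1(a)=(a-\alpha)^TC_\alpha^{-1}(a-\alpha),\qquad R_2(a)=(M(a)-\mu)^TC_y^{-1}(M(a)-\mu),\qquad R=R_1+R_2 .$$

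Fix $M,n,\theta$ and $\Delta$. We call the fusion *safe* for a cost if, for every plant with discrepancy at most $\Delta$, the expected cost of $\tilde\alpha_\theta$ is at most that of $\bar\alpha$.

Some assumption on the noise beyond boundedness is needed for this question. Let $p=q=1$ and $M(a)=a$. Take $\hat y_i=\alpha\pm1$ with equal probabilities, and take $\hat\alpha_i$ uniform on $[\alpha-\epsilon,\alpha+\epsilon]$. With probability $2^{1-n}$ all the $\hat y_i$ agree, and then $|\tilde\alpha_1-\alpha|=1$. Thus for any $n$, fusion is harmful when $\epsilon$ is small.

## 3 Sample Size Analysis

The update and the costs are equivariant under invertible linear changes of coordinates in the two spaces. We may therefore take $C_\alpha=I$ and $C_y=I$. As the plant varies, the standardized $S$ can be any matrix of rank $r$. Put
$$\xi=\sqrt n(\bar\alpha-\alpha),\quad \eta=\sqrt n(\bar y-\mu),\quad b=\sqrt n(\mu-M(\alpha)),\quad A=\hat C_\alpha,\quad B=\hat C_y .$$
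Then $\xi,\eta,A,B$ are independent, and $\xi,\eta$ are standard normal. The matrices $mA$ and $mB$ are standard Wishart with $m$ degrees of freedom, and $A$ may be singular. The vector $b$ is arbitrary subject to $|b|^2\le n\Delta^2$. Define
$$U=SAS^T,\quad D=U+B,\quad K=AS^TD^{-1},\quad P=KS,\quad J=SK=UD^{-1},\quad V=S^TS .$$
The matrices $P$ and $J$ have the same non-zero eigenvalues. There are at most $r$ of these, and they lie in $(0,1)$. Let
$$\tau=\operatorname{tr}P,\qquad \tau_2=\operatorname{tr}P^2,\qquad \phi=\tau-\tau_2 .$$
All three are positive almost surely.

With $z=K(\eta+b-S\xi)$, we have $nR_1(\tilde\alpha_\theta)=|\xi+\theta z|^2$ and $nR_2(\tilde\alpha_\theta)=|S\xi-b+\theta Sz|^2$. The changes $\delta_i=nE[R_i(\tilde\alpha_\theta)-R_i(\bar\alpha)]$ are therefore
$$\delta_1=\theta^2E|z|^2-2\theta E\tau,\qquad \delta_2=\theta^2E|Sz|^2-2\theta E[\operatorname{tr}(VP)+b^TJb].\tag{3.1}$$
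If $m\ge q+4$, then $E\|B^{-1}\|^2<\infty$ and these expectations are finite. In that case we write
$$\bar P=EP,\qquad \bar J=EJ,\qquad \bar\tau=E\tau,\qquad \nu=(m-q)(m-q-3).$$
The symbols $\preceq$ and $\prec$ refer to the positive semidefinite and positive definite orderings.

### 3.1 Uncorrelated Parameters and Outputs

**Theorem 3.1** *Consider the affine model and Gaussian measurements of Section 2. For $n\ge q+5$, let*
$$\rho(\kappa)=\frac{(n+p)\,(n-2+\kappa n\Delta^2)}{(n-q-1)(n-q-4)} .$$

*(a) The fusion is safe for $R_1$ if and only if $n\ge q+5$ and $\theta\rho(n-q-1)\le2$. In that case it is also safe for $R_2$.*

*(b) Let $\kappa=0$ if $q=1$, and $\kappa=1$ if $q\ge2$. The fusion is safe for $R$ if and only if $n\ge q+5$ and $\theta\rho(\kappa)\le 2$.*

*When either condition holds, the corresponding expected costs decrease strictly for every plant with discrepancy at most $\Delta$.*

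The proof uses the following bounds, which are established in Section 3.2.

**Lemma 3.1** *Let $m\ge q+4$ and $c_b=[m-1+(m-q)|b|^2]/\nu$. Then $\bar P$ and $\bar J$ are symmetric positive semidefinite, and*
$$E[zz^T]\prec c_b\,[(m+1)\bar P+\bar\tau I],\tag{3.2}$$
$$E[K^TK+J^TJ]\preceq\frac{m+p+1}{\nu}\,[(m-q-1)\bar J+\bar\tau I],\tag{3.3}$$
$$\bar\tau\operatorname{tr}V\le r\operatorname{tr}(V\bar P).\tag{3.4}$$

**Proof of Theorem 3.1:** We first show sufficiency. Taking the trace of Eq (3.2) against $I$ and against $V$, and using Eq (3.4) with $r\le p$, gives
$$E|z|^2<c_b(m+p+1)\bar\tau,\qquad E|Sz|^2<c_b(m+p+1)\operatorname{tr}(V\bar P).\tag{3.5}$$
We have $c_b(m+p+1)\le\rho(n-q-1)$ and $b^T\bar Jb\ge0$. By Eq (3.1), the condition in (a) gives $\delta_1<0$ and $\delta_2<0$.

For (b), the quantity $E|z|^2+E|Sz|^2$ equals its value at $b=0$ plus $b^TE[K^TK+J^TJ]b$. By Eq (3.5) at $b=0$ and Eq (3.3), it is less than
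$$\rho(0)\,[\bar\tau+\operatorname{tr}(V\bar P)]+\frac{m+p+1}{\nu}\,[(m-q-1)\,b^T\bar Jb+|b|^2\bar\tau].$$
This is at most $\rho(1)[\bar\tau+\operatorname{tr}(V\bar P)+b^T\bar Jb]$. If $q=1$, then $|b|^2\bar\tau=b^T\bar Jb$, and $\rho(1)$ can be replaced by $\rho(0)$. Hence the condition in (b) gives $\delta_1+\delta_2<0$.

We now show necessity. By Fatou's lemma, the expected costs of $\tilde\alpha_\theta$ are lower semicontinuous in the standardized $S$. Those of $\bar\alpha$ are continuous. Every matrix of rank one is a limit of matrices of rank $r$. It therefore suffices to exhibit a strict increase at the $q\times p$ matrix $S=se_1e_1^T$ for some $0<s\le1$. For this matrix,
$$K=\frac{s\,Ae_1e_1^TB^{-1}}{1+s^2Z},\qquad Z=A_{11}(B^{-1})_{11}.$$
With $Z_s=Z/(1+s^2Z)$, we have $K_{11}=sZ_s$, $\tau=s^2Z_s$ and $\operatorname{tr}(VP)=s^2\tau$.

Suppose that $m\le q+3$, and take $b=0$. Conditioning on $A,B$ shows that Eq (3.1) still holds, possibly with the value $+\infty$. Both $\delta_1$ and $\delta_1+\delta_2$ are at least
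$$s^2E[\theta^2Z_s^2-4\theta Z_s]\ge s^2(\theta^2EZ_s^2/2-8).$$
Since $m/(B^{-1})_{11}\sim\chi^2_{m-q+1}$, we have $EZ_s^2\uparrow EZ^2=\infty$ as $s\downarrow0$. Thus both costs increase for small $s$.

Suppose next that $m\ge q+4$. The Wishart and inverse Wishart moments [13, 14] are
$$E|Ae_1|^2=\frac{m+p+1}{m},\qquad EZ=\frac{m}{m-q-1},$$
$$E\big[((B^{-1})_{11})^2\big]=\frac{m^2(m-q)}{(m-q-1)\nu},\qquad E\big[((B^{-1})_{1j})^2\big]=\frac{m^2}{(m-q-1)\nu}\quad(j\ne1).$$
Take $b=\sqrt n\Delta e_1$ for $\kappa=n-q-1$, take $b=\sqrt n\Delta e_2$ for $\kappa=1$, and take $b=0$ for $\kappa=0$. In each case dominated convergence gives
$$\lim_{s\to0}s^{-2}\delta_1=\frac{m\theta}{m-q-1}\,(\theta\rho(\kappa)-2).$$
The first case proves necessity in (a). In the other two cases $b^TJb=0$, so that $\delta_2=O(s^4)$. This proves necessity in (b). □

For a correct model and $\theta=1$, both parts reduce to $n\ge q+5$ and
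$$(n+p)(n-2)\le2(n-q-1)(n-q-4).$$
The smallest such $n$ is $p+10$ for one output. It is $11$, $16$, $20$ and $52$ for $p=q=1,2,3$ and $10$, respectively. At any $n\ge q+5$, even with far fewer measurements than parameters, the largest safe step for a correct model is exactly $2/\rho(0)$.

For an imperfect model and $\theta=1$, the two parts behave differently. The condition in (a) forces $n\Delta^2<1$, so it fails for large samples as well as small ones. In (b), the discrepancy plays no role when $q=1$. When $q\ge2$, the quantity $\rho(1)$ decreases strictly to $1+\Delta^2$ as $n$ grows. The fusion is then safe for $R$ at all large $n$ if $\Delta<1$, and at no $n$ if $\Delta\ge1$.

The proof shows the reason. A spurious sample correlation of order $n^{-1/2}$ carries the model error of one output into the residual of another. There it has the same order as the noise in $\bar y$, however large the sample is.

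### 3.2 Moment Bounds for the Gain

We now prove Lemma 3.1. Throughout this section $m\ge q+4$.

**Symmetry.** Let $G=S^TD^{-1}S$ and $H=S^TB^{-1}S$. Then
$$P=AG=(I+AH)^{-1}AH,\qquad G=H(I-P).$$
The symmetric matrix $\Lambda=I-(I+H^{1/2}AH^{1/2})^{-1}$ lies between $0$ and $I$, and $H^{1/2}P=\Lambda H^{1/2}$. Hence the matrices $GP^j=H^{1/2}(I-\Lambda)\Lambda^jH^{1/2}$ are positive semidefinite. Their traces $g_j$ satisfy $g_0\ge g_1\ge g_2\ge0$.

Condition on $B$, and use an orthonormal basis in which $H=\operatorname{diag}(h_i)$. Conjugating $A$ by a diagonal sign matrix preserves its law and conjugates $P$ and $G$. Thus any product of factors $A$ and $G$, weighted by traces of such products, has a diagonal conditional expectation.

For a polynomial $f$, the entry $f(P)_{ii}$ equals $f(\Lambda)_{ii}$ if $h_i>0$, and equals $f(0)$ otherwise. Consequently, for a non-negative weight $\psi$ of the above kind,
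$$E[\psi f(P)\mid B]\succeq0\quad\text{if } f\ge0\text{ on }[0,1].\tag{3.6}$$
The same argument applies given $A$, in an eigenbasis of $U$, with $U^{1/2}D^{-1}U^{1/2}$ in place of $\Lambda$. It gives $E[\psi f(J)\mid A]\succeq0$ for $\psi\in\{1,\tau_2,\phi\}$. In particular, $\bar P\succeq0$ and $\bar J\succeq0$.

**Integration by parts.** We use a form of the Wishart identity of Stein and Haff [7]. Let $W=XX^T/m$, where $X$ has $m$ columns and independent standard normal entries. Let $Y(W)$ be a smooth square matrix function that grows at most polynomially, together with its derivative. Integrating $\sum_{i,j,k}X_{ik}X_{jk}Y_{ij}$ by parts in $X_{ik}$ gives
$$mE\operatorname{tr}((W-I)Y)=E\operatorname{div}Y,\qquad \operatorname{div}Y=\sum_{i,j}dY_{ij}[e_ie_j^TW+We_je_i^T].\tag{3.7}$$
The brackets contain the direction of differentiation. Two rules follow from the definition:

(i) a term $L\,dW\,N$ in $dY$ contributes $\operatorname{tr}L\operatorname{tr}(WN)+\operatorname{tr}(LWN^T)$ to $\operatorname{div}Y$;

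(ii) for scalar $\psi$, we have $\operatorname{div}(\psi Y)=\psi\operatorname{div}Y+d\psi[YW+WY^T]$.

We apply Eq (3.7) to $A$ given $B$, and to $B$ given a positive definite $U$. In both cases $D^{-1}$ is bounded, so the growth conditions hold. The next lemma accounts for the lack of symmetry of $P$ and $J$.

**Lemma 3.2** *Let $\Gamma(W)$ be bounded and symmetric, with $d\Gamma=-\Gamma\,dW\,\Gamma$, and let $\Pi=W\Gamma$. If the $i$th rows of $\Gamma$ and $I-\Pi$ are always linearly dependent, then for every $j$,*
$$mE[\Pi_{ij}(\Pi_{ij}-\Pi_{ji})]=E[(I-\Pi)_{ii}(\Gamma\Pi)_{jj}-(\Pi-\Pi^2)_{ii}\Gamma_{jj}].$$

**Proof:** Let $\Omega=e_ie_j^T-e_je_i^T$ and $Y=\Pi_{ij}\Omega\Gamma$. Then $\operatorname{tr}Y=0$ and $\operatorname{tr}(WY)=\Pi_{ij}(\Pi_{ij}-\Pi_{ji})$. Since $\Omega$ is antisymmetric, rule (i) gives $\operatorname{div}(\Omega\Gamma)=0$. As $d\Pi=(I-\Pi)\,dW\,\Gamma$, rule (ii) gives
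$$\operatorname{div}Y=[(I-\Pi)\Omega\Gamma\Pi-(\Pi-\Pi^2)\Omega\Gamma]_{ij}.$$
This equals the asserted integrand plus $((I-\Pi)\Pi)_{ij}\Gamma_{ij}-(I-\Pi)_{ij}(\Gamma\Pi)_{ij}$. The extra term vanishes by the dependence of the two rows. □

**Lemma 3.3** *For fixed $U\succeq0$ and $D=U+B$,*
$$E[D^{-1}(I+bb^T)D^{-1}]\preceq mc_b\,E[D^{-1}BD^{-1}].$$

**Proof:** Partition $B$ after its first row and column. By [13, Theorem 3.2.10], the quantities
$$t=B_{11}-B_{12}B_{22}^{-1}B_{21},\qquad \zeta=\sqrt m\,B_{22}^{-1/2}B_{21},\qquad B_{22}$$
are independent, $mt\sim\chi^2_{m-q+1}$, and $\zeta$ is standard normal. Thus $B=B_0+te_1e_1^T$, where $B_0\succeq0$ is independent of $t=1/(B^{-1})_{11}$. We repeatedly use Chebyshev's inequality, which says that two non-decreasing functions of a real random variable have non-negative covariance.

Let $w=D^{-1}v$ for a fixed vector $v$. By block inversion, $w_1=C/(t+u)$, where $C$ and $u\ge0$ depend only on $B_0$. Also $w^TBw\ge tw_1^2$. Following the monotonicity argument of the scalar theory [3], apply Chebyshev's inequality to $t$ and $t^2/(t+u)^2$, under the law of $t$ reweighted by $t^{-2}$. This gives
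$$E w_1^2\le\frac{Et^{-2}}{Et^{-1}}\,E[tw_1^2]\le\frac{m}{m-q-3}\,E[w^TBw].\tag{3.8}$$
Choosing the first axis along $b$ proves the part of the assertion that involves $bb^T$.

It remains to treat $b=0$. Take $U$ diagonal. Both expectations in the assertion are then diagonal, so it suffices to consider $w=D^{-1}e_1$. By Eq (3.8), we need only show that
$$E|w|^2\le\frac{m-1}{m-q}\,Ew_1^2 .\tag{3.9}$$
This is trivial for $q=1$. For $q\ge2$, block inversion gives
$$w_1=(t+U_{11}+\zeta^TT\zeta/m)^{-1},\qquad |w|^2=w_1^2(1+\zeta^TT'\zeta/m),$$
where
$$T=I-B_{22}^{1/2}D_{22}^{-1}B_{22}^{1/2}\succeq0,\qquad T'=B_{22}^{1/2}D_{22}^{-2}B_{22}^{1/2}\succeq0 .$$
Note that $\operatorname{tr}T'\le\operatorname{tr}D_{22}^{-1}\le\operatorname{tr}B_{22}^{-1}$.

In an eigenbasis of $T$, the quantity $w_1^2$ is a non-increasing function of each $\zeta_j^2$. The mixed terms of $\zeta^TT'\zeta$ contribute nothing, by sign symmetry. Chebyshev's inequality therefore gives
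$$E[w_1^2\,\zeta^TT'\zeta\mid B_{22}]\le\omega(B_{22})\operatorname{tr}B_{22}^{-1},\qquad \omega(B_{22})=E[w_1^2\mid B_{22}].$$

The eigenvalues of $T$ are those of $U_{22}^{1/2}D_{22}^{-1}U_{22}^{1/2}$, which do not increase when $B_{22}$ increases. Hence $\omega$ is non-decreasing in the positive semidefinite ordering. Apply the decomposition from the start of the proof to $B_{22}$ along its $j$th axis, where $m/(B_{22}^{-1})_{jj}\sim\chi^2_{m-q+2}$. Chebyshev's inequality gives
$$E[\omega(B_{22})(B_{22}^{-1})_{jj}]\le \frac{m}{m-q}\,Ew_1^2 .$$
Summing over the $q-1$ values of $j$ proves Eq (3.9). □

**Proof of Eq (3.2):** Condition on $B$ and take $H$ diagonal. We have $dG=-G\,dA\,G$ and $dP=(I-P)\,dA\,G$. Lemma 3.2 applies with $\Gamma=G$, because $G=H(I-P)$. Summing it over $j$ and using Eq (3.6) gives
$$mE[PP^T-P^2]=E[g_1(I-P)-g_0(P-P^2)]\preceq (Eg_1)I .$$

For $Y=GP$ we have $dY=G\,dA\,G-G\,dA\,GP-GP\,dA\,G$. Thus Eq (3.7) gives
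$$mE[\tau_2-g_1]=E[g_0\phi+(1-\tau)g_1-2g_2]\ge-(r+1)Eg_1 .$$
It follows that $Eg_1\le mE\tau_2/(m-r-1)$.

Next let $Y=Q(P-P^2)$, with $Q$ a constant diagonal matrix. Then
$$dY=Q(I-P)\,dA\,G(I-P)-Q(P-P^2)\,dA\,G .$$
Since $KBK^T=(P-P^2)A$ and $Q$ is arbitrary, Eqs (3.7) and (3.6) give
$$\begin{aligned}mE[KBK^T]&=E[(m+1-\tau)(P-P^2)-2P^2(I-P)+\phi(I-P)]\\&\preceq(m+1)E[P-P^2]+(E\phi)I .\end{aligned}$$

Now average these bounds over $B$. We have $E[zz^T]=E[PP^T]+E[K(I+bb^T)K^T]$. Lemma 3.3, applied given $A$, bounds the last term by $mc_bE[KBK^T]$. Therefore
$$E[zz^T]\preceq E[P^2]+\frac{E\tau_2}{m-r-1}I+c_b\big[(m+1)E[P-P^2]+(E\phi)I\big].\tag{3.10}$$
Finally, $c_b\ge1/(m-q-3)>1/(m-r-1)$ and $(m+1)c_b>1$. Since $E[P^2]\succeq0$ and $E\tau_2>0$, Eq (3.2) follows. □

**Proof of Eq (3.3):** Let $F_j=D^{-1}J^j=D^{-1/2}(D^{-1/2}UD^{-1/2})^jD^{-1/2}$. Then
$$B^{-1}\succeq F_0\succeq F_1\succeq\dots\succeq0,\qquad BF_j=(I-J)J^j,\qquad F_iBF_j=F_{i+j}-F_{i+j+1}.$$

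First condition on $B$. For a fixed vector $v$, let $k=S^TD^{-1}v$ and $Y=Akk^T$. Then
$$dY=(I-P)\,dA\,kk^T-Akk^T\,dA\,G .$$
Also $Ak=Kv$, $k^TAk=v^TF_1v$ and $k^TAGAk=v^TF_2v$. Hence Eq (3.7) gives
$$mE[K^TK]=E[(m+p+1-2\tau)F_1-2F_2].\tag{3.11}$$

Now condition on $A$ and take $U$ diagonal. We may assume that $U\succ0$. Otherwise, replace it by $U+\epsilon I$ and let $\epsilon\to0$; all integrands below are dominated by a multiple of $1+\|B^{-1}\|^2$. Lemma 3.2 applies with $\Gamma=F_0$ and $\Pi=I-J$, because $J=UF_0$. Summing it over $i$ gives
$$mE[J^TJ-J^2]=E[\tau(F_0-F_1)-\phi F_0]\preceq E[\tau_2F_0].\tag{3.12}$$

Take $Y=QF_1$ in Eq (3.7), with $Q$ diagonal. As $dF_1=-F_0\,dB\,F_1-F_1\,dB\,F_0$, we obtain
$$E[(m-q-2+\tau)F_1+2F_2]=mE[J-J^2]+E[\phi F_0].\tag{3.13}$$

Then take $Y=\psi QF_0$ for $\psi\in\{\tau_2,\phi\}$. As $d\tau=-\operatorname{tr}(F_1dB)$ and $d\tau_2=-2\operatorname{tr}(F_2dB)$, we obtain
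$$E[\psi((m-q-1+\tau)F_0+F_1)]=mE[\psi(I-J)]+EN_\psi,$$
where
$$N_{\tau_2}=4(F_2-F_3),\qquad N_\phi=2(F_1-F_2)-4(F_2-F_3).$$
Dropping positive semidefinite terms yields
$$(m-q-1)E[\tau_2F_0]\preceq m(E\tau_2)I+4EF_2,\tag{3.14}$$
$$(m-q-1)E[\phi F_0]\preceq m(E\phi)I+2EF_1.\tag{3.15}$$
Since $(m-q-1)(m-q-2)-2=\nu$, Eqs (3.13) and (3.15) give
$$\nu EF_1\preceq m\big[(m-q-1)E[J-J^2]+(E\phi)I\big].\tag{3.16}$$

Remove the conditioning, add Eqs (3.11) and (3.12), and substitute Eqs (3.14) and (3.16). The coefficient of $EF_2$ is $4/(m-q-1)-2<0$, so that
$$E[K^TK+J^TJ]\preceq\frac{m+p+1}{\nu}\big[(m-q-1)E[J-J^2]+(E\phi)I\big]+E[J^2]+\frac{E\tau_2}{m-q-1}I .$$
Eq (3.3) follows because $(m+p+1)(m-q-1)\ge\nu$ and $E[J^2]\succeq0$. □

**Proof of Eq (3.4):** Put $S$ in singular value form, with an invertible diagonal $r\times r$ block $\Sigma$. Then $H$ vanishes outside its leading $r\times r$ block $H_0$. Let $h_1>\dots>h_r$ and $o_1,\dots,o_r$ be the eigenvalues and orthonormal eigenvectors of $H_0$. Put $v_i=o_i^T\Sigma^2o_i$, so that $\sum_iv_i=\operatorname{tr}V$.

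By the symmetry argument, $E[P\mid B]=\sum_{i\le r}\pi_i(h)\,o_io_i^T$, where the $o_i$ are padded with zeros and
$$\pi_i(h)=\frac{\partial}{\partial\ln h_i}\,E\ln\det\big(I+A\operatorname{diag}(h_1,\dots,h_r,0,\dots,0)\big).$$
The determinant is a polynomial in $h$ whose coefficients are principal minors of $A$, and so are non-negative. Its expected logarithm is therefore a convex function of $(\ln h_i)$. It is also symmetric, and hence $\pi_1\ge\dots\ge\pi_r$.

The matrix $mH_0^{-1}$ is Wishart with $m-q+r$ degrees of freedom and scale $\Sigma^{-2}$ [13, Theorem 3.2.10]. Given $h$, the frame $(o_i)$ thus has a density proportional to $\exp(-\frac m2\sum_iv_i/h_i)$ with respect to Haar measure. For $i<j$, the ratio of this density to its value after exchanging $o_i$ and $o_j$ is
$$\exp\Big(\frac m2(v_i-v_j)(h_j^{-1}-h_i^{-1})\Big).$$
This is at least one exactly when $v_i\ge v_j$, so $E[v_i\mid h]\ge E[v_j\mid h]$. Chebyshev's inequality for sums now gives
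$$\operatorname{tr}(V\bar P)=E\sum_i\pi_i(h)E[v_i\mid h]\ge\frac1r\,\bar\tau\operatorname{tr}V .$$
This completes the proof of Lemma 3.1. □

### 3.3 Individual Parameters

A decrease in $R_1$ need not be shared by every linear combination of the parameters, as is known from [5]. The next theorem limits the loss.

**Theorem 3.2** *In the setting of Section 2, let $\Delta=0$, $n\ge q+5$ and $\rho(0)\le2$. Then $\tilde\alpha_1$ is unbiased, and*
$$\operatorname{Cov}(\tilde\alpha_1)\preceq\frac{n-2}{n-r-2}\operatorname{Cov}(\bar\alpha).$$
*If $r<p$, no smaller factor is valid for all $C_\alpha$ and $C_y$.*

**Proof:** Here $Ez=0$ and $n\operatorname{Cov}(\tilde\alpha_1)=I-2\bar P+E[zz^T]$. The hypothesis gives $(m+1)c_0\le2$, and hence $c_0\le2/(m-r-1)$. By Eq (3.10),
$$n\operatorname{Cov}(\tilde\alpha_1)\preceq I+\frac{E[2\tau-\tau_2]}{m-r-1}I\preceq\Big(1+\frac r{m-r-1}\Big)I .$$
The last step uses $2\lambda-\lambda^2\le1$ for each non-zero eigenvalue $\lambda$ of $P$.

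For sharpness, take $S$ in singular value form with $\Sigma=sI_r$, and let $s\to\infty$. Let $A_0$ be the leading $r\times r$ block of $A$, and let $a$ consist of the first $r$ entries of the last column of $A$. The last row of $I-P$ tends to $(-a^TA_0^{-1},0,\dots,0,1)$. By Fatou's lemma, the lower limit of $n\operatorname{Cov}(\tilde\alpha_1)_{pp}$ is at least
$$1+E|A_0^{-1}a|^2=1+\frac1mE\operatorname{tr}A_0^{-1}=1+\frac r{m-r-1}.\qquad\square$$

### 3.4 Correlated Parameters and Outputs

The second update in [2] also estimates the cross-covariance. With step $\theta$ it is
$$\bar\alpha+\theta(\hat C_{\alpha y}-\hat C_\alpha S^T)\hat C_{dd}^{-1}(M(\bar\alpha)-\bar y),$$
where $\hat C_{dd}$ is the sample covariance of the vectors $S\hat\alpha_i-\hat y_i$. This is a control variate estimator, and the cost of estimating its coefficients is classical [11]. For comparison with Theorem 3.1, we note that it is not safe for $R_1$ or for $R$ at any $n\ge q+1$ and $\theta>0$, even when $\Delta=0$.

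Indeed, at the standardized values $S=0$ and $b=0$, its scaled parameter error is $\xi-\theta\hat C_{\alpha y}B^{-1}\eta$. This has expected squared length greater than $p$, while $R_2=0$. By Fatou's lemma, both increases persist for matrices of rank $r$ near zero. Thus the finite thresholds of Theorem 3.1 depend on setting the cross-covariance to zero in the update.

## 4 Feedforward Sigmoid Networks

We now consider the non-linear identifier of [2]. At a fixed input $x\in\Re^d$, let
$$M(w)=\sum_{j=1}^la_j\sigma(b_j^Tx+t_j),\qquad \sigma(u)=\frac1{1+e^{-\gamma u}},$$
with a fixed gain $\gamma>0$. The vector $w$ collects the $p=l(d+2)$ weights $a_j,b_j,t_j$, and $q=1$. We use Eq (2.1) with $\theta=1$, and with $S$ replaced by $\hat S=\nabla M(\bar\alpha)^T$.

Fix the true weights $\alpha$. For $\epsilon>0$, consider independent Gaussian measurements with covariances $\epsilon^2C_\alpha$ and $\epsilon^2C_y$, and with mean output $M(\alpha)+\epsilon\beta$. The costs are weighted by the inverses of these covariances.

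**Theorem 4.1** *(a) Let $n\ge p+10$. For every $C_\alpha$, $C_y$ and $\beta$, fusion strictly decreases the expectation of $R$ for all sufficiently small $\epsilon$. The same holds for each of $R_1$ and $R_2$ if*
$$\frac{\beta^2}{C_y}\le\frac{n-p-10}{n(n+p)} .$$

*(b) Let $2\le n<p+10$ and $\beta=0$. There exist $C_\alpha$ and $C_y$ for which fusion strictly increases the expectations of both $R_1$ and $R$ for all sufficiently small $\epsilon$.*

**Proof:** The matrix $S=\nabla M(\alpha)^T$ is non-zero, since $\partial M/\partial a_j>0$. Write the measurement errors as $\epsilon$ times fixed Gaussian variables. As $\epsilon\to0$, all costs converge almost surely to those of the affine model with sensitivity $S$. Since $\sigma$ is bounded and Lipschitz, there is a constant $c$, depending on $\alpha$, $x$ and $\gamma$, such that for all $w$,
$$|M(w)-M(\alpha)|\le c|w-\alpha|,\qquad|\nabla M(w)|\le c(1+|w|).$$
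Hence the expected costs of $\bar\alpha$ converge by dominated convergence.

The gain matrix has norm at most $\|\hat C_\alpha\|\,|\hat S|/\hat C_y$. For $\epsilon\le1$, the costs of $\tilde\alpha_1$ are therefore bounded by a polynomial in the fixed Gaussian variables times $1+(\epsilon^2/\hat C_y)^2$. The polynomial can be taken to involve only the parameter errors and the mean output error, which are independent of $\hat C_y$.

This bound does not depend on $\epsilon$, and it is integrable for $n\ge6$. So the expected costs of $\tilde\alpha_1$ also converge for such $n$. Part (a) now follows from the strict inequalities of Theorem 3.1, since for $q=1$ and $\Delta^2=\beta^2/C_y$,
$$\rho(0)=\frac{n+p}{n-5},\qquad\rho(n-2)=\frac{(n+p)(1+n\Delta^2)}{n-5}.$$

For (b), the proof of Theorem 3.1 gives a plant with zero discrepancy for which both costs increase under the affine model. Fatou's lemma transfers these increases to small $\epsilon$. □

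Thus, in the small noise limit, a network with $l$ hidden nodes and $d$ inputs needs exactly $l(d+2)+10$ measurements. The noise level below which (a) applies may depend on the plant.

## 5 Conclusions

We determined when sensitivity-based fusion with sample covariances improves on the unfused sample mean, for affine models and independent Gaussian noise. The conditions are necessary and sufficient. They depend only on the two dimensions, the sample size, the step and the bound on the model error. They extend the Graybill-Deal threshold to all dimensions, and show that one output and several outputs respond differently to an imperfect model.

For sigmoid networks we obtained the threshold only in the limit of small noise. Conditions at a fixed noise level remain open, as does the exact condition for the output cost taken alone.
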